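\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rob}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Robust Equilibria at the Single-Agent Sample Cost\\ for General Rectangular Uncertainty Sets}
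\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many simulator samples are needed to learn equilibria of general-sum robust Markov games whose uncertainty sets are indexed by joint actions. For total-variation (TV) balls, Wang recently learned a robust coarse correlated equilibrium (CCE) from $\tO(SA_*H^5D^4/\eps^4)$ samples, where $A_*$ is the size of the largest individual action set and $D\le H$ is an effective horizon. Other divergences were left open. We give one algorithm for \emph{every} rectangular uncertainty model. It uses $\tO(SA_*H\bar n)$ samples for any number of players, where $\bar n$ is determined by the cost of estimating one robust backup under a variance promise. A general lower bound, valid for adaptive sampling, shows that one player already pays this cost $\widetilde\Omega(SA_*H)$ times. For $\chi^2$ balls of radius $\rho$ the resulting rate is $SA_*H^4(1+\rho H)/\eps^2$. This rate and our rates for Kullback--Leibler and R\'enyi balls are minimax optimal on large state spaces, up to logarithms. For TV balls the rate is $SA_*H^3D/\eps^2$. With one more factor $A_*$, every upper bound holds for robust Markov correlated equilibria.
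\end{abstract}

\section{Introduction}
In a robust Markov game, each player judges a policy by its worst return over a set of transition kernels. The standard choice is a product of sets, one around the nominal transition law of each stage, state, and joint action~\cite{iyengar,shi-sample}. A learner that estimates all these laws pays for $\prod_iA_i$ joint actions, a number exponential in the number of players.

Wang~\cite[Theorem~3.1]{wang} removed this product for TV balls. That theorem gives an $\eps$-robust Markov CCE from $\tO(SA_*H^5D^4/\eps^4)$ samples, where $S$ is the number of states, $H$ is the horizon, $A_*=\max_iA_i$, and $D=\max_i\min\{H,1/\rho_i\}$ for radii $\rho_i$. Its proof rests on an explicit formula for the TV backup. The same paper asks about Kullback--Leibler (KL) and $\chi^2$ balls, about a quadratic dependence on $1/\eps$, and about lower bounds for adaptive queries.

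For a general uncertainty set there is no such formula, and the backup need not be estimable at the parametric rate. Sharp horizon dependence raises a further difficulty. The law of total variance controls variances under a \emph{worst-case} kernel, from which the learner cannot sample. Moreover, the worst-case kernels for the learned values and for the true values can have very different variances, even when the values are close.

\textbf{Main result.}
We reduce the game to a statistical problem about one row. Let $n(\zeta)$ be the number of samples needed to estimate one robust backup within $\zeta$, given that the worst-case law has variance at most $D$. For a general model, $D=H$. Let $\bar n(\zeta)=\sup_{\zeta\le\zeta'\le\sqrt D}(\zeta'/\zeta)^2n(\zeta')$. Up to logarithmic factors, including those inside the arguments, the minimax sample complexities satisfy
\[
 SA_*H\,n(\eps/H)\ \lesssim\ N_{\text{one player}}\ \le\ N_{\text{CCE, any number of players}}\ \lesssim\ SA_*H\,\bar n(\eps/H).
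\]
The upper bound (Theorem~\ref{thm:upper}) needs only compactness of the uncertainty sets. The lower bound (Theorem~\ref{thm:lower}) is for $D=H$, large $S$, and a mild nondegeneracy condition. The two sides agree whenever $n(\zeta)$ scales as $\zeta^{-a}$ with $a\ge2$. Table~\ref{tab} lists explicit rates.

\begin{table}[ht]
\centering\small
\caption{Generative-model sample complexities, up to logarithms. Our bounds hold for correlated equilibria (CE) after multiplication by $A_*$. For KL, $\rho\le1$ and every positive nominal probability is at least $\eta$. For R\'enyi balls, $\alpha\in(1,2)$ and the radius are fixed.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Set & Equilibrium & Samples\\
\midrule
Shi et al.~\cite{shi-sample} & TV & Nash, CE, CCE & $SH^3D\prod_iA_i/\eps^2$\\
Wang~\cite{wang} & TV & CCE & $SA_*H^5D^4/\eps^4$\\
\midrule
This paper & arbitrary & CCE & $SA_*H\,\bar n(\eps/H)$\\
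 & TV & CCE & $SA_*H^3D/\eps^2$\\
 & $\chi^2$ & CCE & $SA_*H^4(1+\rho H)/\eps^2$\\
 & KL & CCE & $SA_*H^4\bigl(1+\rho H+\rho\min\{1,\rho H\}/\eta\bigr)/\eps^2$\\
 & R\'enyi of order $\alpha$ & CCE & $SA_*H\,(H^2/\eps)^{\alpha/(\alpha-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Overview of the approach.}
We keep the architecture of~\cite{wang}: backward induction, a bandit learner for each player at each stage and state, and one batch per round shared by all players. We replace the estimator, the bandit learner, and the error analysis. The main new step is to estimate a slightly risk-averse backup whose degree of risk aversion is \emph{random}. Its expected downward shift is at least proportional to the worst-case variance that governs the estimation error. The shift therefore pays for that error, and the analysis never compares the variances of two worst-case kernels.

\subsection{Related work}
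\textbf{Robust Markov games.}
The closest works are~\cite{wang,shi-sample}. The joint-action factor has also been avoided for contamination sets~\cite{jiao}, for policy-induced sets~\cite{shi-breaking,gai}, and for non-Markov CE when the sets have small diameter~\cite{ma}. Outside that small-diameter regime, we know of no such generative-model result for $\chi^2$ or KL balls around individual rows, or for robust CE. In nominal games, Li et al.~\cite{li} obtain $\tO(SH^4\sum_iA_i/\eps^2)$ for CCE, and the CE guarantees of~\cite{song,jin,cui} scale with $A_*^2$.

\textbf{Single-agent robust learning.}
TV and $\chi^2$ balls are analyzed in~\cite{shi-curious}. Recent upper and lower bounds for discounted KL-robust MDPs~\cite{kl} leave a polynomial gap. The exponent $\alpha/(\alpha-1)$ for one-step estimation is due to Duchi and Namkoong~\cite{duchi}.

\textbf{Tools.}
Our estimator uses Lepski's adaptation rule~\cite{lepski}, the exponential certainty equivalent~\cite{howard}, and randomized multilevel Monte Carlo~\cite{blanchet}. The last has been applied to robust objectives in~\cite{levy,liu}. The bandit learner combines the Blum--Mansour reduction~\cite{blum} with log-barrier mirror descent~\cite{wei}, a pairing used with full information in~\cite{anagnostides}. Its bonus is an additive version, as in~\cite{foster}, of the negative-regret device of~\cite{lee}. Summing variances along trajectories goes back to~\cite{azar}. The lower bound uses the classical reduction from estimation to testing; see~\cite{donoho}.

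\section{Problem formulation}
\textbf{Notation.}
We write $qu$ for the mean of $u$ under $q$, $\spn(u)=\max u-\min u$, and $x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive absolute constants. The notation $\tO$ hides factors polylogarithmic in $m,S,A_*,H,1/\eps,1/\delta,1+\rho$, and $1/\eta$.

\subsection{Robust Markov games with a generative model}
There are $m$ players with action sets $\cA_i$ of sizes $A_i$, a set $\cS$ of $S$ states, and $H$ stages. The rewards $r_{i,h}(s,a)\in[0,1]$ are known.

An \emph{uncertainty model} consists of a finite outcome set $\cO$, a class $\cP\subseteq\Delta(\cO)$, and nonempty compact sets $\cU_i(p)\subseteq\Delta(\cO)$ for all players $i$ and all $p\in\cP$. The model is known. Every \emph{row} $(h,s,a)$, where $a$ is a joint action, has an unknown law $p_{h,s,a}\in\cP$ and a known successor map $e_{h,s,a}:\cO\to\cS$. The learner queries rows adaptively, and each query returns a fresh outcome drawn from $p_{h,s,a}$. The \emph{standard form}, used in~\cite{wang,shi-sample}, has $\cO=\cS$ and identity successor maps.

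A kernel $Q$ is \emph{admissible} for player $i$ if it selects a law in $\cU_i(p_{h,s,a})$ for every row. The robust backup is
\[
 \rob_i(p,u)=\min_{q\in\cU_i(p)}qu,\qquad u\in\mathbb R^{\cO}.
\]
A number $D_i\in[1,H]$ is a \emph{span bound} if either $D_i=H$, or
$\rob_i(p,U\circ e)\le\min U+(1-1/D_i)\spn(U)$ for all $p\in\cP$, all $U\in\mathbb R^{\cS}$, and all successor maps $e$ of the game. We fix span bounds and put $D=\max_iD_i$. For TV balls in standard form we take $D_i=\min\{H,1/\rho_i\}$, which is valid by~\cite[Lemma~A.2]{wang}. In our other examples $D_i=H$.

\subsection{Robust equilibria and the learning goal}
A Markov joint policy $\pi$ draws a fresh joint action from $\pi_h(\cdot\mid s)$ and recommends its $i$th coordinate to player $i$. A deviation $\sigma$ of player $i$ chooses actions from the past play, the current state, and a \emph{signal}. For CCE the signal is constant, and we set $K=1$. For CE it is the player's current recommendation, and we set $K=A_*$. Let $V_i^{\pi,Q}(s)$ and $V_i^{\sigma\diamond\pi,Q}(s)$ be the expected returns from the initial state $s$ when player $i$ obeys and deviates, respectively.

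\begin{definition}
The policy $\pi$ is an \emph{$\eps$-robust CCE} (respectively \emph{CE}) if
$\min_QV_i^{\sigma\diamond\pi,Q}(s)\le\min_QV_i^{\pi,Q}(s)+\eps$ for all $i$, $s$, and $\sigma$. Both minima are over the kernels admissible for player $i$.
\end{definition}

For CCE and TV balls this is the criterion of~\cite{wang}.

\begin{definition}[One-row complexity]\label{def:n}
A law $p\in\cP$ is \emph{tame} for $(i,u)$ if some minimizer $q$ in $\rob_i(p,u)$ has $\Var_q(u)\le D$. Let $n(\zeta)\in\{0,1,\dots,\infty\}$ be the least sample size with the following property. For every $i$ and every $u$ with $\spn(u)\le D_i$, some deterministic function of $n(\zeta)$ independent draws from $p$ is within $\zeta$ of $\rob_i(p,u)$ with probability at least $3/4$, for every tame $p$. Put
\[
 \bar n(\zeta)=\sup_{\zeta\le\zeta'\le\sqrt D}(\zeta'/\zeta)^2\,n(\zeta').
\]
\end{definition}

Without the promise, the variance could be of order $D^2$. The promise belongs only to this definition: the rows of the game need not be tame.

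\section{Algorithm and main result}
Fix $\eps\in(0,1]$ and $\delta\in(0,1)$. We use the following parameters, whose constants are not optimized:
\begin{equation}\label{eq:par}
\begin{gathered}
 \beta=\frac{\eps}{100H},\qquad J=\Bigl\lceil20\log_2\frac{4H}\eps\Bigr\rceil,\qquad
 \kappa=\frac\beta{4JD},\qquad \eps_0=\frac{\kappa D}{400},\qquad \lambda=\frac\kappa{10^7J},\\
 B=24J+1,\qquad \Lambda=10\log\frac{mSA_*H}{\delta\lambda},\qquad T=\Bigl\lceil\frac{KA_*\Lambda^2}{\lambda^2D}\Bigr\rceil.
\end{gathered}
\end{equation}
Thus $\eps_0=\eps/(160000HJ)$ and $2^J\ge D/\eps_0$. We assume $\bar n(\eps_0)<\infty$. Put $\zeta_\ell=2^{-\ell}\sqrt D$, and let $J'\le J$ be the largest $\ell$ with $\zeta_\ell\ge\eps_0$.

\subsection{The payoff estimate}
For $u$ with $\spn(u)\le D_i$, we compute $\Est_i(u,\zeta)$ from $B$ groups of $n(\zeta)$ samples. For $k=0,\dots,J$, apply the estimator of Definition~\ref{def:n} for $2^{-k}u$ to each group. Multiply the median by $2^k$, and take the interval of radius $2^k\zeta$ around the result. Find the least $k$ for which the intervals $k,\dots,J$ intersect. Return the least common point, clipped to $[\min u,\max u]$.

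Let $\phi_l(y)=(1-e^{-ly})/l$ for $l>0$, and let $\phi_0(y)=y$.

\medskip\noindent\textbf{Algorithm 1} (one shared batch). The inputs are a row and functions $w_i\in\mathbb R^{\cO}$ with $\spn(w_i)\le D_i$.
\begin{enumerate}
\item Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$. Independently draw $L\in\{0,\dots,J'\}$ with $\Prob(L=\ell)=4^{-\ell}$ for $\ell\ge1$.
\item Query the row $B\,n(\zeta_L)$ times.
\item For each $i$ and each $\ell\le L$, use an initial part of the batch to compute
\[
 \widehat g_{i,\ell}=\min w_i+\phi_{j\kappa}^{-1}\bigl(\Est_i(\phi_{j\kappa}(w_i-\min w_i),\zeta_\ell)\bigr).
\]
\item Return $Y_i=\widehat g_{i,0}+\ind{L\ge1}\,4^L(\widehat g_{i,L}-\widehat g_{i,L-1})$ for each $i$.
\end{enumerate}

\subsection{The local procedure}
Each player is given an interval $I$ and runs the following rule. We omit the player index and write $A$ for its number of actions. The player keeps one distribution $M_t(k,\cdot)$ for each signal $k$, in the set $\Omega=\{y\in\Delta([A]):\min_by(b)\ge1/(AT)\}$.

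\medskip\noindent\textbf{Algorithm 2} (one local game). Start with uniform $M_1(k,\cdot)$, with $R_0=0$, and with the baseline $\theta_1=\min I$. For $t=1,\dots,T$:
\begin{enumerate}
\item Find the distribution $x_t$ with $x_t(b)=\sum_k\bar x_t(k)M_t(k,b)$, where $\bar x_t(k)$ is the $x_t$-mass of the actions with signal $k$. It is the stationary law of a positive stochastic matrix.
\item All players draw actions independently from their distributions $x_t$. Run Algorithm~1 at the resulting joint action. Let $b_t$ be this player's action and $Y_t$ its payoff estimate.
\item Let $Z_t$ be $\lambda(Y_t-\theta_t)$ clipped to $[-1,1]$, and let $\theta_{t+1}$ be $Y_t$ clipped to $I$. Set
\[
 R_t(k,b)=\max_{\tau\le t}\frac1{M_\tau(k,b)},\qquad
 \xi_t(k,b)=\frac{\bar x_t(k)\ind{b_t=b}}{x_t(b)}Z_t,\qquad
 G_t=\frac{\xi_t}{8\Lambda}+\frac{R_t-R_{t-1}}4.
\]
\item Let $M_{t+1}(k,\cdot)$ maximize $\sum_b[y(b)G_t(k,b)+\log y(b)-y(b)/M_t(k,b)]$ over $y\in\Omega$.
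\end{enumerate}
The joint output is $\mu=T^{-1}\sum_t\bigotimes_ix_{i,t}$. Each player also forms
\[
 \widehat U=\frac1T\sum_{t=1}^T\Bigl(\theta_t+\frac{Z_t+Z_t^2}\lambda\Bigr),\qquad W(z)=\frac1T\sum_{t=1}^T(\theta_t-z)^2.
\]
It outputs the least $U\in I$ with $U\ge\widehat U+4\lambda W(U)$, or $U=\max I$ if there is none.

\subsection{The backward recursion}
Put $d_{i,h}=H-h+1$ if $D_i=H$, and $d_{i,h}=D_i$ otherwise.

\medskip\noindent\textbf{Algorithm 3.} Set $U_{i,H+1}=0$. For $h=H,\dots,1$ and every state $s$, run Algorithm~2 on the rows $(h,s,\cdot)$ with
\[
 w_{i,a}=r_{i,h}(s,a)+U_{i,h+1}\circ e_{h,s,a},\qquad I_i=\min U_{i,h+1}+[0,d_{i,h}].
\]
Store the outputs as $\pi_h(\cdot\mid s)$ and $U_{i,h}(s)$. Stop with an arbitrary policy if the number of queries is about to exceed
\begin{equation}\label{eq:budget}
 N=B\,\bar n(\eps_0)\bigl(2SHT(J+1)\eps_0^2/D+\Lambda\bigr).
\end{equation}

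\subsection{Main result}
\begin{theorem}[Arbitrary rectangular uncertainty]\label{thm:upper}
For every uncertainty model, Algorithm~3 returns an $\eps$-robust Markov CCE (with $K=1$) or CE (with $K=A_*$) with probability at least $1-\delta$. The number of queries is at most
\[
 C\,SKA_*H\,\bar n(\eps_0)\log^6\frac{2mSA_*H}{\delta\eps},\qquad\text{where}\quad
 \eps_0\ge\frac{c\,\eps}{H\log(2H/\eps)}.
\]
\end{theorem}

A one-player model \emph{contains a fair coin} if $\min_{q\in\cU(p^0)}q(\cO_+)=1/2$ for some $p^0\in\cP$ and some $\cO_+\subseteq\cO$.

\begin{theorem}[Lower bound for adaptive sampling]\label{thm:lower}
Fix a one-player model that contains a fair coin, and define $n$ with $D=H$. Let $H\ge2$, $\eps\le1/100$, $A\ge C$, and $S\ge100H^2/\eps$. Put $\Lambda_0=\log(2H/\eps)$ and $\eps_1=C\eps\Lambda_0/H$. Suppose that a learner returns an $\eps$-robust CCE with probability at least $3/4$ in every one-player game with this model, $S$ states, $A$ actions, and horizon $H$. Then its worst-case number of queries is at least
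$c\,SAH\,n(\eps_1)/\Lambda_0^2$.
\end{theorem}

The lower bound extends to any number of players by adding players who have no rewards and no influence.

The $\chi^2$, KL, and R\'enyi balls consist of the laws $q\ll p$ with $\sum(q-p)^2/p\le\rho$, with $\sum q\log(q/p)\le\rho$, and with $\sum q^\alpha p^{1-\alpha}\le1+\rho$, respectively.

\begin{corollary}[Explicit rates]\label{cor}
The four explicit bounds of Table~\ref{tab} hold for games in standard form. For $\chi^2$, KL, and R\'enyi balls with $\rho>0$, the CCE bounds are minimax optimal up to logarithms when $H,\eps,A_*,S$ are as in Theorem~\ref{thm:lower} and $\eps_1\le c$. For KL, this optimality claim also assumes $\eta\le1/100$, $\rho\ge2\eta$, and $\eps_1\le c\min\{1,\rho H\}/\log^2(1/\eta)$.
\end{corollary}

\begin{remark}[No learnable model suffers the curse of multiagency]
Always $\bar n(\zeta)\le Hn(\zeta)/\zeta^2$. So if one-player games with a model that contains a fair coin can be learned from polynomially many samples, then robust CCE and CE can be learned from a number of samples polynomial in $S,A_*,H,1/\eps$, and $\log m$.
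\end{remark}

\begin{remark}[Comparison for TV balls]
Up to logarithms, the TV bound improves~\cite[Theorem~3.1]{wang} by the factor $H^2D^3/\eps^2$. It has the order of the lower bound for nonadaptive sampling in~\cite{shi-sample}.
\end{remark}

\section{Proof overview}
For a center $z\in\mathbb R$, define the two \emph{relaxed backups}
\[
 \rob_i^\pm(p,w,z)=\rob_i\Bigl(p,\ w\pm\frac\beta D(w-z)^2\Bigr)\pm\beta.
\]
For a random payoff $Y$, put $\gamma=150\lambda$ and
\[
 \mathcal E^\pm(Y,z)=\E Y\pm\gamma\bigl(D+\E(Y-z)^2\bigr).
\]
If $\psi$ maps the signals of player $i$ to its actions, let $\psi\diamond\mu$ be the law of the joint action when that player applies $\psi$ to a recommendation drawn from $\mu$.

\textbf{Step 1: the estimate lies between the relaxed backups.}
The output of Algorithm~1 satisfies $\rob_i^-\le\mathcal E^-\le\mathcal E^+\le\rob_i^+$ (Proposition~\ref{prop:est}). This is the only step that uses the one-row estimators.

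\textbf{Step 2: the local run gives a second-order certificate.}
Algorithm~2 returns a number $U_i$ that is at least the average of $\mathcal E^-$ under every deviation, and at most the average of $\mathcal E^+$ under obedience (Theorem~\ref{thm:local}). With Step~1, and with $p_a=p_{h,s,a}$, this gives for every $i$ and $\psi$
\begin{equation}\label{eq:cert}
 \E_{a\sim\psi\diamond\mu}\rob_i^-(p_a,w_{i,a},U_i)\ \le\ U_i\ \le\ \E_{a\sim\mu}\rob_i^+(p_a,w_{i,a},U_i).
\end{equation}

\textbf{Step 3: the quadratic terms telescope.}
Their expected sum along a trajectory is $O(HD)$. Hence~\eqref{eq:cert} bounds the equilibrium gap by $24\beta H$ (Lemma~\ref{lem:prop}).

\textbf{Step 4: a hard row can be repeated at almost every scale of time.}
For the lower bound, the state records a level that eventually determines the reward, and the hard vector $u$ gives the increments of this level. Tameness keeps the level in a range of order $H$ for $\widetilde\Omega(H)$ decisions. Fair coins spread the level out, so a good policy must be correct at a constant fraction of all decision states.

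\section{Conclusion}
For rectangular uncertainty, the cost of learning a robust equilibrium is controlled by the cost of estimating one backup under a variance promise. When the latter follows a power law of exponent at least two, a CCE among any number of players costs, up to logarithms, as much as an optimal policy for one player with $A_*$ actions.

\textbf{Limitations and future work.}
The results concern samples. The one-row estimators, including those we give for $\chi^2$, KL, and R\'enyi balls, are not claimed to be computationally efficient. The lower bound requires $S\gtrsim H^2/\eps$. It leaves a gap when $\bar n(\eps_0)$ is much larger than $n(\eps_1)$, and it does not address the additional factor $A_*$ for CE.

\appendix
\section*{Organization of the appendix}
Appendices~\ref{app:est}--\ref{app:global} prove Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:ex} proves Corollary~\ref{cor}. Auxiliary symbols are local to each appendix.

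\section{The payoff estimate: analysis of Algorithm 1}\label{app:est}
Fix a player, whose index we omit, and a law $p\in\cP$.

\begin{lemma}[Removing the promise]\label{lem:lepski}
Let $\spn(u)\le D_i$ and $\zeta\ge\eps_0$. Let $v=\Var_q(u)$ for any minimizer $q$ in $\rob(p,u)$. Then
$\E(\Est(u,\zeta)-\rob(p,u))^2\le17\zeta^2(1+v/D)$.
\end{lemma}
\begin{proof}
Let $k^*$ be the least $k\ge0$ with $4^kD\ge v$. Then $k^*\le J$ and $4^{k^*}\le4(1+v/D)$. For $k\ge k^*$, the law $p$ is tame for $2^{-k}u$. By Hoeffding's inequality, the $k$th interval then misses $\rob(p,u)$ with probability at most $e^{-B/8}$.

If none of these intervals misses, the selected index is at most $k^*$. The selected point then lies in interval $k^*$, so its error is at most $2^{k^*+1}\zeta$. Clipping does not increase the error and makes it at most $D$ in all cases. Finally, $(J+1)e^{-B/8}D^2\le4^{-J}D^2\le\eps_0^2$.
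\end{proof}

\begin{proposition}\label{prop:est}
Let $Y$ be the output of Algorithm~1 for a function $w$ with $\spn(w)\le D_i$. For every $z$ with $\max|w-z|\le2D$,
\[
 \rob^-(p,w,z)\le\mathcal E^-(Y,z)\qquad\text{and}\qquad\mathcal E^+(Y,z)\le\rob^+(p,w,z).
\]
\end{proposition}
\begin{proof}
Shifting $w$ and $z$ together, we may assume $\min w=0$.

\emph{Step 1. Risk aversion lowers the backup by a multiple of the variance.}
Put $E_l(q)=\phi_l^{-1}(q\phi_l(w))$. Then $E_0(q)=qw$, and $E_l(q)=-l^{-1}\log qe^{-lw}$ for $l>0$. With $q^s\propto qe^{-sw}$, differentiation gives
\[
 \partial_lE_l(q)=-l^{-2}\int_0^ls\Var_{q^s}(w)\,ds.
\]
For $s\le J\kappa$ we have $sD\le\beta/4$. So the density of $q^s$ with respect to $q$ lies in $[1/2,2]$, and the two variances differ by a factor of at most two. Therefore
\begin{equation}\label{eq:der}
 -\Var_q(w)\le\partial_lE_l(q)\le-\tfrac14\Var_q(w)\qquad(0<l\le J\kappa).
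\end{equation}
Let $q_j$ minimize $E_{j\kappa}$ over $\cU(p)$. Write $g_j$ for the minimum and $v_j=\Var_{q_j}(w)$. Then $g_0=\rob(p,w)$. Since $J\kappa D^2\le1$, the bounds~\eqref{eq:der} give
\begin{equation}\label{eq:near}
 0\le q_jw-g_j\le J\kappa v_j\le1,\qquad|g_j-g_0|\le1.
\end{equation}
For $j<J$ they also give
\[
 g_{j+1}\le E_{(j+1)\kappa}(q_j)\le g_j-\kappa v_j/4\le g_0-\kappa v_j/4.
\]
The index $j+1$ has half the probability of $j$. The index $J$ contributes at most $2^{-J}D^2\le D$ to $\E v_j$. Averaging over the random index thus yields
\begin{equation}\label{eq:shift}
 \E g_j\le g_0-\tfrac\kappa8(\E v_j-D).
\end{equation}

\emph{Step 2. Moments given $j$.}
Regard the batch as the beginning of an infinite sample independent of $(j,L)$. The law $q_j$ is a minimizer in $\rob(p,\phi_{j\kappa}(w))$. On $[0,D]$, the map $\phi_{j\kappa}$ is $1$-Lipschitz and has a $2$-Lipschitz inverse. In particular, it increases neither the span nor the variance. Lemma~\ref{lem:lepski} gives
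\[
 \E[(\widehat g_\ell-g_j)^2\mid j]\le68\zeta_\ell^2(1+v_j/D)=68\cdot4^{-\ell}(D+v_j).
\]
The level differences telescope, so $\E[Y\mid j]=\E[\widehat g_{J'}\mid j]$. Since $\zeta_{J'}<2\eps_0$,
\[
 |\E[Y\mid j]-g_j|\le17\eps_0(1+v_j/D)\le\tfrac\kappa{20}(D+v_j).
\]
Moreover,
\[
 \E[(Y-g_j)^2\mid j]\le2\E[(\widehat g_0-g_j)^2\mid j]+2\sum_{\ell=1}^{J'}4^\ell\,\E[(\widehat g_\ell-\widehat g_{\ell-1})^2\mid j]\le1400J(D+v_j).
\]
Now use $(Y-z)^2\le2(Y-g_j)^2+2(g_j-z)^2$ and $2801\gamma J\le\kappa/20$. For either sign,
\begin{equation}\label{eq:mom}
 |\mathcal E^\pm(Y,z)-\E g_j|\le\E\bigl[2\gamma(g_j-z)^2+\tfrac\kappa{10}(D+v_j)\bigr].
\end{equation}

\emph{Step 3. The lower inequality.}
By~\eqref{eq:near}, for every $j$,
\begin{align*}
 g_j-2\gamma(g_j-z)^2-\tfrac\kappa{10}(D+v_j)
 &\ge q_jw-(J+1)\kappa v_j-4\gamma(q_jw-z)^2-4\gamma-\kappa D\\
 &\ge q_jw-\tfrac\beta D\,q_j\bigl[(w-z)^2\bigr]-\beta\ \ge\ \rob^-(p,w,z).
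\end{align*}
Average over $j$ and apply~\eqref{eq:mom}.

\emph{Step 4. The upper inequality.}
The term $-\frac\kappa8\E v_j$ in~\eqref{eq:shift} absorbs the term $\frac\kappa{10}\E v_j$ in~\eqref{eq:mom}. With~\eqref{eq:near}, this gives
\[
 \mathcal E^+(Y,z)\le g_0+4\gamma(g_0-z)^2+4\gamma+\kappa D\le f(g_0)+\beta,\qquad f(y)=y+\tfrac\beta D(y-z)^2.
\]
The function $f$ is convex, and it increases on $[z-2D,z+2D]$. Every $q\in\cU(p)$ has $qw\ge g_0$, so $f(g_0)\le f(qw)\le qf(w)$. Minimize over $q$.
\end{proof}

\section{The local game: analysis of Algorithm 2}
Condition on everything that precedes the run, and fix a player. Let $Y(a)$ denote a fresh output of Algorithm~1 at the joint action $a$. In $\mathcal E^\pm(Y(a),U)$, the center $U$ is held fixed.

Put $X=mSA_*H/(\delta\lambda)\ge10^7$. Then $T\le200X^2\log^2X\le X^3$, and so $1+\log T\le\Lambda$.

\begin{theorem}[Local certificate]\label{thm:local}
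Suppose that $I$ has length at most $D$. With probability at least $1-(A_*^3T+D+2)e^{-\Lambda}$, both statements below hold.
\begin{enumerate}
\item[(a)] If $U<\max I$, then $\E_{a\sim\psi\diamond\mu}\mathcal E^-(Y(a),U)\le U$ for every $\psi$.
\item[(b)] If $U>\min I$, then $U\le\E_{a\sim\mu}\mathcal E^+(Y(a),U)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\E_t$ for expectation given the rounds before $t$. For adapted variables $X_t\in[-1,1]$, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
 \sum_tX_t\le\sum_t\E_t[X_t+X_t^2]+\Lambda.
\end{equation}
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, so $\exp\sum_t(X_t-\E_t[X_t+X_t^2])$ has mean at most one.

\emph{Step 1. The bonus covers the estimation error.}
Fix $(k,b)$. The stationarity equation gives $\bar x_t(k)/x_t(b)\le1/M_t(k,b)\le R_t(k,b)$. Omitting the arguments $(k,b)$, we obtain
\[
 |\xi_t|\le R_t,\qquad\E_t\xi_t=\bar x_t(k)\E_t[Z_t\mid b_t=b],\qquad\E_t\xi_t^2\le R_t\,\bar x_t(k)\E_t[Z_t^2\mid b_t=b].
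\]
The variable $R_t$ is known before round $t$. Apply~\eqref{eq:conc} to $-\xi_t\ind{R_t\le R}/R$ for every positive integer $R\le AT$, and then select $R=\lceil R_T\rceil\le2R_T$. Using at most $A_*^3T$ events in total, we get for all $(k,b)$
\begin{equation}\label{eq:bonus}
 \sum_t\bar x_t(k)\E_t[Z_t-Z_t^2\mid b_t=b]\le\sum_t\xi_t+2\Lambda R_T=8\Lambda\sum_tG_t(k,b).
\end{equation}

\emph{Step 2. Mirror descent.}
The weights $\bar x_t(k)M_t(k,b_t)/x_t(b_t)$ sum to one over $k$. Hence, with entrywise products,
\[
 \sum_{k,b}M_t\xi_t=Z_t,\qquad\sum_{k,b}(M_t\xi_t)^2\le Z_t^2.
\]
Put $\iota_t=M_t(R_t-R_{t-1})=1-R_{t-1}/R_t\in[0,1]$. Since $R_1=A$ and $R_T\le AT$, each entry satisfies $\sum_t\iota_t\le1+\log T$. Also $|M_tG_t|\le1/2$, and $8\Lambda(M_tG_t)^2\le(M_t\xi_t)^2+\Lambda\iota_t$.

Let $\mathsf B(y,y')=\sum_b(y(b)/y'(b)-1-\log(y(b)/y'(b)))$. Fix a signal and omit it. The first-order condition for $M_{t+1}$ gives, for $y\in\Omega$,
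\[
 \langle y-M_t,G_t\rangle\le\mathsf B(y,M_t)-\mathsf B(y,M_{t+1})+\bigl[\langle M_{t+1}-M_t,G_t\rangle-\mathsf B(M_{t+1},M_t)\bigr].
\]
The bracket is at most $\sum_b(M_tG_t)^2$, because for $|g|\le1/2$
\[
 \sup_{r>0}\{(r-1)g-(r-1-\log r)\}=-g-\log(1-g)\le g^2.
\]

Fix $\psi$. For the signal $k$, let $y_k$ mix the point mass at $\psi(k)$ with the uniform law, the latter with weight $1/T$. Then $y_k\in\Omega$ and $\mathsf B(y_k,M_1)\le A\log T$. Summing over $t$ and $k$ gives
\[
 8\Lambda\sum_{t,k}\langle y_k,G_t(k,\cdot)\rangle\le\sum_t(Z_t+Z_t^2)+KA\Lambda(3+11\log T).
\]
Combine this with~\eqref{eq:bonus}, averaged over $b\sim y_k$. Since $Z_t-Z_t^2\in[-2,1/4]$, replacing the laws $y_k$ by point masses costs at most $3$ in total. Thus
\begin{equation}\label{eq:regret}
 \sum_{t,k}\bar x_t(k)\E_t[Z_t-Z_t^2\mid b_t=\psi(k)]\le\sum_t(Z_t+Z_t^2)+11KA\Lambda^2.
\end{equation}

\emph{Step 3. Deviations.}
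With $z_t=\lambda(Y_t-\theta_t)$, clipping gives $|Z_t-z_t|\le z_t^2$ and $Z_t^2\le z_t^2$. The players draw their actions independently, so the joint-action laws on the left of~\eqref{eq:regret} average to $\psi\diamond\mu$. Divide~\eqref{eq:regret} by $\lambda T$ and add the average baseline. Then apply $(Y-\theta_t)^2\le2(Y-U)^2+2(\theta_t-U)^2$ to the fresh payoff $Y=Y(a)$. By the choice of $T$,
\[
 \E_{\psi\diamond\mu}[Y-4\lambda(Y-U)^2]\le\widehat U+4\lambda W(U)+11\lambda D.
\]
If $U<\max I$, then $\widehat U+4\lambda W(U)\le U$. This proves (a).

\emph{Step 4. Obedience.}
Apply~\eqref{eq:conc} to $(Z_t+Z_t^2)/2$, whose square is at most $Z_t^2$. It gives $\sum_t(Z_t+Z_t^2)\le\sum_t\E_t[z_t+4z_t^2]+2\Lambda$, and hence
\[
 \widehat U\le\E_\mu[Y+8\lambda(Y-U)^2]+8\lambda W(U)+2\lambda D.
\]
Next, apply~\eqref{eq:conc} to $(\theta_{t+1}-z)^2/D^2$ for each of the at most $D+1$ points $z\in I\cap(\min I+\mathbb Z)$. Since $|\theta_{t+1}-z|\le|Y_t-z|$,
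\[
 W(z)\le2\E_\mu(Y-z)^2+D^2(\Lambda+1)/T\le2\E_\mu(Y-z)^2+D.
\]
One of these points is within $1$ of $U$, so $W(U)\le8\E_\mu(Y-U)^2+12D$. If $U>\min I$, then $U\le\widehat U+4\lambda W(U)$ by continuity. Together these bounds give $U\le\E_\mu[Y+104\lambda(Y-U)^2]+146\lambda D$, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:global}
On every run, $U_{i,h}(s)\in\min U_{i,h+1}+[0,d_{i,h}]$. Hence $\min U_{i,h}\ge\min U_{i,h+1}$ and $\spn(U_{i,h})\le d_{i,h}\le D_i$. In each local game we therefore have $\spn(w_{i,a})\le D_i$, and $\max|w_{i,a}-z|\le2D$ for all $z\in I_i$. The definition of a span bound also gives $\rob_i(p_a,w_{i,a})\in I_i$.

\begin{lemma}[Propagation]\label{lem:prop}
If~\eqref{eq:cert} holds at every stage and state, then $\pi$ is a $24\beta H$-robust equilibrium.
\end{lemma}
\begin{proof}
Fix a player and an initial state. Consider any behavior and any kernel. Let $\E_h$ be expectation given the history up to $s_h$, before the recommendation is drawn. Put
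\[
 \xi_h=r_h+U_{h+1}(s_{h+1})-U_h(s_h),\qquad\vartheta_h=\beta(1+\E_h\xi_h^2/D),\qquad\Theta=\sum_h\E\vartheta_h.
\]
The expected return is $U_1(s_1)+\sum_h\E\xi_h$.

Let $y_h=U_h(s_h)-\min U_h$ and $\tilde y_h=U_h(s_h)-\min U_{h+1}$. Then $0\le y_h\le\tilde y_h\le D$ and $r_h-\xi_h=\tilde y_h-y_{h+1}$. Therefore
\[
 (r_h-\xi_h)^2=y_{h+1}^2-\tilde y_h^2+2\tilde y_h(r_h-\xi_h)\le y_{h+1}^2-y_h^2+2\tilde y_h(r_h-\xi_h).
\]
Sum over $h$, and use $y_{H+1}=0$ and $\xi_h^2\le2+2(r_h-\xi_h)^2$. This gives $\sum_h\E\xi_h^2\le6DH+4D\sum_h\E(\E_h\xi_h)_-$, so that
\begin{equation}\label{eq:theta}
 \Theta\le7\beta H+4\beta\sum_h\E(\E_h\xi_h)_-.
\end{equation}

\emph{Obedience.} Under $\pi$ and any admissible $Q$, the right inequality in~\eqref{eq:cert} gives $\E_h\xi_h\ge-\vartheta_h$. By~\eqref{eq:theta}, $\Theta\le7\beta H+4\beta\Theta$, and so $\Theta\le8\beta H$. Thus
\[
 U_1(s_1)\le\min_QV^{\pi,Q}(s_1)+8\beta H\le2H.
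\]

\emph{Deviation.} Let $Q$ select, at every row, a minimizer in the backup $\rob^-$ of~\eqref{eq:cert}. Given the history, any deviation $\sigma$ acts as a mixture of maps $\psi$. Hence $\E_h\xi_h\le\vartheta_h$ under $(\sigma,Q)$. Since returns are nonnegative,
\[
 \sum_h\E(\E_h\xi_h)_-=\sum_h\E(\E_h\xi_h)_+-\sum_h\E\xi_h\le\Theta+2H.
\]
Now~\eqref{eq:theta} gives $\Theta\le16\beta H$, so $V^{\sigma\diamond\pi,Q}(s_1)\le U_1(s_1)+16\beta H$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First run the algorithm without the query limit. By a union bound, Theorem~\ref{thm:local} holds for all players and runs, except with probability $mSH(A_*^3T+D+2)X^{-10}\le\delta/2$. On this event, Proposition~\ref{prop:est} gives the left inequality in~\eqref{eq:cert} when $U_i<\max I_i$, and the right one when $U_i>\min I_i$. In the two remaining cases the inequality follows from $\rob_i^-\le\rob_i\le\rob_i^+$ and $\rob_i(p_a,w_{i,a})\in I_i$. Lemma~\ref{lem:prop} bounds the gap by $24\beta H\le\eps$.

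There are $SHT$ batches. Each has size at most $B\bar n(\eps_0)$, and its conditional mean size is at most
\[
 B\sum_{\ell=0}^{J'}4^{-\ell}n(\zeta_\ell)=\frac BD\sum_{\ell=0}^{J'}\zeta_\ell^2\,n(\zeta_\ell)\le B(J+1)\,\bar n(\eps_0)\,\eps_0^2/D.
\]
By~\eqref{eq:conc}, the total exceeds~\eqref{eq:budget} with probability at most $e^{-\Lambda}\le\delta/2$. Finally, $T\le CKA_*\Lambda^2J^2D/\eps_0^2$, so $N\le CSKA_*H\,\bar n(\eps_0)\Lambda^2J^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put
\[
 \omega=\frac\eps H,\qquad k_0=\Bigl\lceil\log_2\frac H\omega\Bigr\rceil,\qquad R=\Bigl\lceil\frac{\lfloor H/2\rfloor}{k_0+1}\Bigr\rceil,\qquad\zeta=\frac{2000\eps}R.
\]
Then $cH/\Lambda_0\le R\le H/2$, so $2\omega\le\zeta\le\eps_1$. Choose $k\in\{1,\dots,k_0\}$ such that $\sigma=2^k\omega$ satisfies $H/(2\sqrt R)<\sigma\le H/\sqrt R$. We may assume $n(\zeta)>0$. A small absolute constant $\gamma_0$ is fixed at the end of the proof.

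\subsection{Two priors on tame rows}
\begin{lemma}\label{lem:priors}
Let $B'=\lceil C\Lambda_0/\gamma_0^2\rceil$, and let $n'\ge0$ be an integer with $B'n'<n(\zeta)$. There are $u:\cO\to[0,H]$, points $t_0,t_1\in\omega\mathbb Z\cap[0,H]$ with $t_1-t_0>\zeta/2$, and finitely supported priors $\nu_0,\nu_1$ with the following properties.
\begin{enumerate}
\item[(a)] The prior $\nu_j$ is supported on tame laws $p$ with $\rob(p,u)\in[t_j,t_j+\omega)$.
\item[(b)] Every test $\varphi:\cO^{n'}\to[0,1]$ has $\E_{\nu_1}\varphi-\E_{\nu_0}\varphi\le\gamma_0$. Here $\E_\nu$ draws $p\sim\nu$ and then $n'$ samples from $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $u$, sort the tame laws into classes $\cP_t$ according to the interval $[t,t+\omega)$ that contains their backup. There are at most $2H^2/\eps$ classes. Suppose that for every $u$, every two nonempty classes with $t_1-t_0>\zeta/2$ admit a test with $\inf_{\cP_{t_1}}\E\varphi-\sup_{\cP_{t_0}}\E\varphi\ge\gamma_0$.

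Compare each such pair by thresholding the average of its test over $B'$ groups of samples. By Hoeffding's inequality and a union bound, the true class wins all its comparisons with probability at least $3/4$. On this event, any class that wins all its comparisons has a label within $\zeta/2+\omega\le\zeta$ of the backup. So $n(\zeta)\le B'n'$, a contradiction.

Hence some $u$ and some pair of classes satisfy $\max_\varphi\inf_{\nu_0,\nu_1}(\E_{\nu_1}\varphi-\E_{\nu_0}\varphi)<\gamma_0$, where the priors are finitely supported on the two classes. The tests form a compact convex set, and the expression is affine in each argument. The minimax theorem gives (b).
\end{proof}

\subsection{The hard instances}
A \emph{ladder} has a state for each level $y\in\omega\mathbb Z\cap[-22H,22H]$ and each value of a flag, \emph{live} or \emph{frozen}. We fill $\cS$ with as many disjoint ladders as fit and make the other states absorbing. The first $\lfloor H/2\rfloor$ stages contain $R$ decision stages, starting with stage~$1$, with $k$ coin stages between consecutive ones. Put $\tilde u=\omega\lfloor u/\omega\rfloor-t_1$, so that $|\tilde u|\le H$.
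\begin{itemize}
\item A decision stage and a live state with $|y|\le20H$ form a \emph{decision pair}. There, the outcome $o$ moves the level to $y+\tilde u(o)$. One uniformly chosen \emph{good} action has a law drawn from $\nu_1$. The other, \emph{bad} actions have laws drawn from $\nu_0$. All these draws are independent.
\item At a decision stage, a live state with $|y|>20H$ becomes frozen and keeps its level.
\item At the $j$th coin stage of a block, $j=0,\dots,k-1$, a live level moves by $+2^j\omega$ on $\cO_+$ and by $-2^j\omega$ otherwise.
\item In all other cases the state stays fixed. All rows outside decision pairs have the law $p^0$.
\end{itemize}
No trajectory leaves $[-22H,22H]$; the unreachable moves that would do so are defined arbitrarily. The reward is $1/2+y/(50H)$ in the last $\lceil H/2\rceil$ stages and zero before. The return is therefore an affine function of the final level, with slope at least $1/100$.

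A policy \emph{solves} a decision pair if it gives the good action probability greater than $1/2$.

\begin{lemma}\label{lem:solve}
There is an absolute constant $c_1>0$, independent of $\gamma_0$, such that every $\eps$-robust CCE of an instance above solves at least a fraction $c_1$ of the decision pairs of each ladder.
\end{lemma}
\begin{proof}
Start from a uniformly chosen live level with $|y|\le H$ in the given ladder.

\emph{Step 1. There are few mistakes.}
Under every admissible kernel, a good action has drift at least $-\omega$, and a coin has nonnegative drift. Always choosing the good action thus loses at most $R\omega$ in expected level.

Now run the given policy under the kernel that makes the coins fair and, at each decision row, uses a minimizer for $u$ of variance at most $H$. A good action has drift within $\omega$ of $0$, and a bad action has drift within $\omega$ of $t_0-t_1$. Let $\mathsf b$ be the expected number of bad actions. The equilibrium property gives
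\[
 (t_1-t_0)\mathsf b\le100\eps+2R\omega\le101\eps.
\]
Hence $\mathsf b\le R/8$, and the expected sum of the absolute drifts is at most $102\eps\le H$.

\emph{Step 2. There are many visits to solved pairs.}
Given the action, a decision increment has variance at most $2H$. The sum of a block of coins is uniform on $2^k$ points of $[-\sigma,\sigma]$. It has mean zero and variance in $[\sigma^2/4,\sigma^2]$. So the martingale part of the level has variance at most $2HR+R\sigma^2\le2H^2$.

By Kolmogorov's and Markov's inequalities, the level exceeds $20H$ in absolute value with probability at most $2/100+1/9<1/4$. The expected number of visits to decision pairs is therefore at least $3R/4$. Unsolved pairs account for at most $2\mathsf b\le R/4$ of these visits. Thus solved pairs receive at least $R/2$ visits in expectation.

\emph{Step 3. The visits are spread out.}
This step is a discrete analogue of Krylov's occupation estimate for diffusions. Let $\mu_r(y)$ be the probability that the $r$th decision is made at level $y$. Take two independent trajectories. For $r\ge2$, let $\alpha_r$ be the probability that both are live and within distance $2\sigma$ just before the coin block that precedes decision stage $r$. Then
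\[
 \|\mu_1\|_2^2\le\omega/H,\qquad\|\mu_r\|_2^2\le2^{-k}\alpha_r\quad(r\ge2).
\]
Let $f(z)=z^2$ for $|z|\le4\sigma$, and $f(z)=8\sigma|z|-16\sigma^2$ otherwise. This function is convex and $8\sigma$-Lipschitz. Evaluate it at the difference of the two levels.

By Jensen's inequality, a coin block never lowers its conditional mean. On the event defining $\alpha_r$, the difference stays in the quadratic region, and the mean rises by at least $\sigma^2/2$. The decision stages lower the mean by at most $8\sigma\cdot2H$ in total, by Jensen's inequality and Step~1. Since $0\le f\le8\sigma\cdot44H$ throughout, we get $\sum_r\alpha_r\le CH/\sigma$. Therefore
\[
 \sum_r\|\mu_r\|_2^2\le\omega/H+CH\omega/\sigma^2\le CR\omega/H.
\]
By Step~2 and the Cauchy--Schwarz inequality, at least $cRH/\omega$ pairs are solved. The ladder has at most $41RH/\omega$ decision pairs.
\end{proof}

\subsection{Proof of the theorem}
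Take $\gamma_0=c_1/9$, $A\ge1/\gamma_0$, and $n'=\lceil n(\zeta)/B'\rceil-1$. If $n(\zeta)=\infty$, take $n'$ arbitrarily large. Let $G\ge cSR$ be the number of decision pairs, and put $N_1=\gamma_0A(n'+1)$. Suppose that the learner makes at most $\gamma_0GN_1$ queries. Then at most $\gamma_0G$ pairs receive more than $N_1$ queries.

Fix a decision pair. Let $\Prob_b$ be the law of the experiment when its good action is $b$, and let $\Prob_0$ be the law when all its rows are drawn from $\nu_0$. Define two events:
\begin{itemize}
\item $E_b$: the pair receives at most $N_1$ queries, and the output gives $b$ probability greater than $1/2$;
\item $F_b$: more than $n'$ of the first $\lfloor N_1\rfloor$ queries to the pair go to $b$.
\end{itemize}
The event $E_b\cup F_b$ is determined by the first $n'$ samples of row $b$ and by randomness independent of that row. Lemma~\ref{lem:priors}(b) therefore gives
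\[
 \Prob_b(E_b)\le\Prob_0(E_b)+\Prob_0(F_b)+\gamma_0.
\]
At most one $E_b$ occurs, and at most $\gamma_0A$ of the $F_b$ occur. So the average of $\Prob_b(E_b)$ over $b$ is at most $3\gamma_0$.

The expected fraction of solved pairs is thus at most $4\gamma_0$. With probability at least $1/2$ it is at most $8\gamma_0<c_1$, and the learner then fails by Lemma~\ref{lem:solve}. A successful learner therefore needs more than $\gamma_0GN_1\ge cSAH\,n(\zeta)/\Lambda_0^2$ queries. Since $n(\zeta)\ge n(\eps_1)$, the theorem follows.\qed

\section{One-row complexities: proof of Corollary~\ref{cor}}\label{app:ex}
Define
\[
 \Psi_{\rm TV}=D,\qquad\Psi_{\chi^2}=H+\rho H^2,\qquad\Psi_{\rm KL}=H+\rho H^2+\min\{\rho H,\rho^2H^2\}/\eta,
\]
and let $\alpha^*=\alpha/(\alpha-1)>2$. For $\zeta\le\sqrt D$ we show that $n(\zeta)=\tO(\Psi/\zeta^2)$ for the first three families, and $n(\zeta)=\tO((H/\zeta)^{\alpha^*})$ for R\'enyi balls. The same bounds then hold for $\bar n$. We also prove matching lower bounds on $n(\eps_1)$ for the last three families. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give the corollary. For R\'enyi balls, constants may depend on $\alpha$ and $\rho$.

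\subsection{Upper bounds}
Fix $u$ and write $F_p(\tau)=p\{u\le\tau\}$. All integrals below are over $[\min u,\max u]$. If $\Var_q(u)\le2D$, Chebyshev's inequality gives $F_q(1-F_q)\le\min\{1,2D/(\tau-qu)^2\}$. Hence
\begin{equation}\label{eq:tail}
 \int\sqrt{F_q(1-F_q)}\,d\tau\le C\sqrt D\log(2D).
\end{equation}

\textbf{TV balls.}
By~\cite[Lemma~A.1]{wang}, $\rob_i(p,u)=\min u+\int(1-F_p-\rho_i)_+\,d\tau$. The plug-in estimate from $n$ samples therefore has mean absolute error at most $n^{-1/2}\int\sqrt{F_p(1-F_p)}\,d\tau$. A tame $p$ has $\Var_p(u)\le D+\rho_iD_i^2\le2D$. So~\eqref{eq:tail} and Markov's inequality give $n(\zeta)=\tO(D/\zeta^2)$.

The other three balls have the form $\{q\ll p:\sum pf(q/p)\le\rho\}$ with $f$ convex. For them we use the rearrangement that underlies Kusuoka's representation~\cite{kusuoka}.

\begin{lemma}\label{lem:rearr}
Let $q$ be a minimizer in $\rob(p,u)$. Then $F_q\ge F_p$, and for every $p'$,
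\begin{equation}\label{eq:compare}
 \rob(p',u)-\rob(p,u)\le\int\frac{F_q}{F_p}\,(F_p-F_{p'})_+\,d\tau,
\end{equation}
where the integrand is zero when $F_p=0$.
\end{lemma}
\begin{proof}
Order the outcomes by increasing $u$, and divide $[0,1]$ into consecutive intervals of lengths $p(o)$. View $q/p$ as a step function on these intervals. Let $L^*$ be its nonincreasing rearrangement, and put $g(t)=\int_0^tL^*$. Then $g$ is concave and nondecreasing, with $g(0)=0$ and $g(1)=1$.

Integrating $L^*$ over the corresponding intervals for $p'$ defines a law $q'$ with $F_{q'}=g(F_{p'})$. By Jensen's inequality, $q'\in\cU(p')$. For $p'=p$ we have $g(F_p)\ge F_q$, and the minimality of $qu=\max u-\int F_q\,d\tau$ forces equality. So $F_q=g(F_p)\ge F_p$. For general $p'$, concavity gives $F_{q'}\ge F_q\min\{1,F_{p'}/F_p\}$, which yields~\eqref{eq:compare}.
\end{proof}

\textbf{The estimator.}
Let $\widehat F$ be the empirical distribution function of $u$ from $n$ samples, and let $\kl$ be the binary KL divergence. With probability at least $3/4$, the true law lies in the Berk--Jones band~\cite{berk}
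\[
 n\kl(\widehat F(\tau)\,\|\,F_p(\tau))\le\log(8n)\qquad\text{for all }\tau.
\]
To verify this, generate the sample from uniform variables. A violation with $\widehat F(\tau)=j/n>F_p(\tau)$ puts at least $j$ of them below the root $t<j/n$ of $n\kl(j/n\,\|\,t)=\log(8n)$. By the Chernoff bound, this has probability at most $1/(8n)$. Sum over $j$ and over both directions.

The estimator returns $\rob(p',u)$ for any tame $p'\in\cP$ in the band, or an arbitrary value if there is none. Suppose that $p$ is tame and lies in the band. Put $\varrho=2\sqrt{\log(8n)/n}$, and take $n$ large enough that $\varrho\le1/8$. Since KL dominates the squared Hellinger distance,
\begin{equation}\label{eq:band}
 \bigl|\sqrt{F_p}-\sqrt{F_{p'}}\bigr|\le\varrho,\qquad\bigl|\sqrt{1-F_p}-\sqrt{1-F_{p'}}\bigr|\le\varrho.
\end{equation}
The roles of $p$ and $p'$ are symmetric, so it suffices to bound~\eqref{eq:compare}. Write $x=F_p$, $y=F_q$, and $x'=F_{p'}$. By data processing, the Bernoulli law with mean $y$ lies in the ball around the one with mean $x$.

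\textbf{R\'enyi balls.}
Here $y\le(1+\rho)x^{1/\alpha^*}$. By~\eqref{eq:band}, the integrand in~\eqref{eq:compare} is at most $y\min\{1,2\varrho/\sqrt x\}\le(1+\rho)(2\varrho)^{2/\alpha^*}$. Hence $n(\zeta)=\tO((H/\zeta)^{\alpha^*})$.

\textbf{$\chi^2$ and KL balls.}
Put $\Gamma_p=y\sqrt{(1-x)/x}$, with value $0$ at $x=0$. Note that $\Gamma_p\ge\sqrt{x(1-x)}$. Define $\Gamma_{p'}$ likewise. In both definitions, use minimizers of variance at most $H$. Consider a threshold with $x'<x$.
\begin{itemize}
\item If $x'<1/2$, then~\eqref{eq:band} gives $x\le3/4$ and $x-x'\le2\varrho\sqrt x$. The integrand is at most $4\varrho\Gamma_p$.
\item If $x'\ge1/2$, then $y/x\le2$ and $x-x'\le2\varrho\sqrt{1-x'}$. The integrand is at most $6\varrho\Gamma_{p'}$.
\end{itemize}
The error is therefore at most $6\varrho\int(\Gamma_p+\Gamma_{p'})\,d\tau$. It remains to show that $\int\Gamma_p\,d\tau\le C\sqrt\Psi\log(2H)$ for tame $p$.

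For $0<x<1$, the identity $y(1-x)=(y-x)+x(1-y)$ and the inequality $y\ge x$ give
\[
 \Gamma_p\le\sqrt\chi+\sqrt{y(1-y)},\qquad\chi=\frac{(y-x)^2}{x(1-x)}.
\]
For $\chi^2$ balls, $\chi\le\rho$, and~\eqref{eq:tail} finishes the argument.

For KL balls, write the divergence with $f(t)=t\log t-t+1\ge0$. If $y\le30x$, then $\chi\le60\rho$, because $f(t)\ge(t-1)^2/60$ on $[0,30]$. If $y>30x$, then $\rho\ge y(\log30-1)\ge2y$, so $y\le\rho/2\le1/2$. As $x\ge\eta$, we then have $\chi\le2y^2/\eta$. In both cases,
\[
 \chi\le60\rho+\min\{\rho^2,\,2\rho\,y(1-y)\}/\eta.
\]
Integrating the square root and using~\eqref{eq:tail} gives the claim with $\Psi_{\rm KL}$.

\subsection{Lower bounds}
Take $\cO=\{0,1\}$. For KL, restrict the positive probabilities to be at least $\eta$. The three balls preserve supports, so every game built from this binary model is a game in standard form with the same divergence and radius. A learner for the standard form is thus a learner for the binary model.

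Identify $p$ with $x=p(0)$, and let $y(x)=\max_{q\in\cU(p)}q(0)$. By joint convexity of the divergence, $y$ is concave. Also $x\le y(x)\le1$, and $y(x)\to0=y(0)$ as $x\to0$. Hence $y$ is continuous and nondecreasing. The point $x_0$ with $y(x_0)=1/2$ is a fair coin. For KL, $x_0>1/50$, because $\kl(1/2\,\|\,1/50)>1$.

For $u=(0,\sigma)$ with $0<\sigma\le H$, the backup is $\sigma(1-y(x))$. The law is tame if $\sigma^2y(1-y)\le H$. Write $\zeta=\eps_1$. If two tame laws have backups that differ by $3\zeta$, then their $n(\zeta)$-fold products must be at TV distance at least $1/2$.

\textbf{R\'enyi balls.}
We have $y(x)\ge\min\{1,\rho^{1/\alpha}x^{1/\alpha^*}\}$. Take $\sigma=H$, and compare $x=0$ with the point $x$ at which $y(x)=3\zeta/H$. Both laws are tame, and $x\le C(\zeta/H)^{\alpha^*}$. Their $n$-fold products are within TV distance $nx$. So $n(\zeta)\ge c(H/\zeta)^{\alpha^*}$.

\textbf{$\chi^2$ and KL balls.}
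Let $d(x,x')=|\arcsin\sqrt x-\arcsin\sqrt{x'}|$. The Hellinger affinity of the two laws is $\cos d$. So their $n$-fold products are within TV distance $d\sqrt n$, and $d^2\le C(x-x')^2/(x'(1-x'))$.

Suppose that all laws in $[x_1,x_2]$ are tame, and that the backup changes by $G\ge6\zeta$ across this interval. The interval contains at least $G/(6\zeta)$ consecutive pieces on each of which the backup changes by $3\zeta$. The piece of least $d$-length gives
\begin{equation}\label{eq:two}
 n(\zeta)\ge\frac{G^2}{144\,d(x_1,x_2)^2\,\zeta^2}.
\end{equation}
We apply this to three intervals. For KL, all of them lie in $[\eta,1-\eta]$.

\emph{The term $H$.} Take $\sigma=\sqrt H$ and the interval $[x_0,3/4]$. Then $G\ge\sqrt H/4$ and $d\le\pi/2$.

\emph{The term $\rho H^2$.} Take $\sigma=H$. Let $y(x_1)=1-1/H$, and let $x_2$ be the least point with $y(x_2)=1$. Then $G=1$.

For $\chi^2$, we have $x_2=1/(1+\rho)$, and below this point $y=x+\sqrt{\rho x(1-x)}$ has slope at least $(1+\rho)/2$. So $x_2-x_1\le2/((1+\rho)H)$, and $d^2\le C/(\rho H^2)$.

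For KL, we have $x_2=e^{-\rho}$ and $\rho=\kl(1-1/H\,\|\,x_1)\ge(1-1/H)\log(1/x_1)-C\log(2H)/H$. So $x_2-x_1\le\log(x_2/x_1)\le C\log(2H)/H$, and $d^2\le C\log^2(2H)/(\rho H^2)$.

\emph{The last KL term.} Put $\ell=\log(1/\eta)$. If $\rho<4\eta\ell$, this term is at most $4H\ell$ and is covered by the first interval. Otherwise use $[\eta,2\eta]$. On this interval $y\le1/2$ and $\kl(y\,\|\,x)=\rho$. The bounds $(\sqrt y-\sqrt x)^2\le\rho\le y\ell$ give $2x\le\rho/\ell\le y\le4\rho$. Implicit differentiation yields
\[
 y'(x)=\frac{y-x}{x(1-x)}\Big/\log\frac{y(1-x)}{x(1-y)}\ \ge\ \frac\rho{4\eta\ell^2}.
\]
With $\sigma^2=\min\{H^2,H/(4\rho)\}$, the whole interval is tame. Moreover, $G^2\ge\min\{\rho^2H^2,\rho H\}/(64\ell^4)$ and $d^2\le C\eta$.

The hypotheses of Corollary~\ref{cor} ensure $G\ge6\zeta$ in each case. By~\eqref{eq:two}, $n(\eps_1)=\widetilde\Omega(\Psi/\eps_1^2)$ for both divergences.\qed

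\end{document}
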